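# Learning Contact Networks from Endemic Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

Network inference from epidemics is well studied when the data are many independent, time-stamped outbreaks. Much less is known for the susceptible–infected–susceptible (SIS) process, where exact reconstruction has been argued to be infeasible. We study the Endemic Network Reconstruction (ENR) problem: recover a graph with $n$ vertices and maximum degree $\Delta$ from an SIS process with infection rate $\beta$. For every fixed positive rate of external infection and all $\beta\le1$, we determine the necessary amount of data up to constant factors. From one trajectory, the optimal observation time is $\Theta((1+\beta\Delta)^3\beta^{-2}\log n)$, and a polynomial-time pairwise test attains it. From independent snapshots of the steady state, which carry no timing information, the optimal sample size is $\Theta((1+\beta\Delta)^4\beta^{-2}\log n)$. This holds although the steady state is neither reversible nor a Markov random field on the graph. We also give a polynomial-time snapshot algorithm whose sample size is within a factor $O(1+\beta\Delta)$ of optimal. The snapshot algorithms extend to quasi-stationary laws and to competing strains.

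## 1 Introduction

Network inference asks for the graph on which a contagion spreads, given observations of its vertices. Netrapalli and Sanghavi (2012) and Abrahao et al. (2013) began the study of its sample complexity, for independent outbreaks in which a vertex is infected at most once. Many infections are instead endemic: individuals recover, are infected again, and the epidemic never restarts. The standard model for this setting is the SIS, or contact, process (Harris, 1974). We call the task of recovering its graph Endemic Network Reconstruction (ENR).

The amount of data needed for ENR has remained open. Prasse and Van Mieghem (2019) argued from simulations of a sampled-time SIS chain that exact reconstruction is infeasible even when all states are observed. They reported observation lengths growing subexponentially in $n$ and computation growing exponentially. They also proved that maximum-likelihood reconstruction is NP-hard (Prasse and Van Mieghem, 2018). Sridhar and Ghosh (2026) report that the best available guarantee for the whole network needs observation time $\Omega(n)$.

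Often one does not even have a trajectory, but only surveys of who is infected at a given moment. The usual way to learn a graph from such snapshots is to regress each vertex on the others. That method relies on a Markov property which the SIS steady state lacks.

**Table 1:** Our results for a fixed positive rate of external infection, with $\Lambda=2+\beta\Delta$. The lower bounds assume $\beta\le1$.

| Algorithm | Data | Computation | Upper bound | Lower bound |
|---|---|---|---|---|
| ENR-Pair | One trajectory | Polynomial | $T=O(\Lambda^3\beta^{-2}\log n)$ | $\Omega(\Lambda^3\beta^{-2}\log n)$ |
| ENR-LS | Snapshots | Search over graphs | $N=O(\Lambda^4\beta^{-2}\log n)$ | $\Omega(\Lambda^4\beta^{-2}\log n)$ |
| ENR-LP | Snapshots | Polynomial | $N=O(\Lambda^5\beta^{-2}\log n)$ | $\Omega(\Lambda^4\beta^{-2}\log n)$ |

**Our Contributions.** We give matching upper and lower bounds for both kinds of data (Table 1). The bounds are polynomial in the degree and need no incoherence or subcriticality assumption. When $\beta\Delta=\Theta(1)$, the scale of the epidemic threshold, every bound in the table is $\Theta(\Delta^2\log n)$. In that regime, one snapshot is worth as much as one unit of time of complete observation.

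The snapshot results have three ingredients.

1. On an undirected graph, the stationarity equations for pairs of vertices are the gradient of a convex quadratic loss.
2. A coupling argument shows that this loss is strongly convex, with a constant independent of $n$.
3. Strong convexity controls only the total error over all pairs. We obtain exact recovery by a sequence of linear programs, each of which halves the number of wrong pairs.

We know of no earlier finite-sample guarantee for recovering an SIS network from its steady state. The longer proofs are in the Appendix.

**Related Work.** Abrahao et al. (2013) and Daneshmand et al. (2014) recover graphs from $\mathrm{poly}(\Delta)\log n$ time-stamped outbreaks without reinfection. Amin et al. (2014) and Hoffmann and Caramanis (2019) use the final infected sets of such outbreaks. For SIS, Elahi et al. (2025) give a structure learning algorithm for a discrete-time chain in its metastable phase. Sridhar and Ghosh (2026) find high-degree vertices from a window of constant length.

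Ising models can be learned from $O(\log n)$ samples at bounded degree (Bresler, 2015). At constant coupling strength, however, the sample size must be exponential in $\Delta$ (Santhanam and Wainwright, 2012). Bresler et al. (2014) learn these models from Glauber dynamics by pairwise tests on short time windows. ENR-Pair follows that design, using recoveries as a source of independent randomization.

Estimating equations built from a generator go back at least to Baddeley (2000), and our loss is an analogue of score matching (Hyvärinen, 2005). Dettmer et al. (2016) and Bairey et al. (2020) infer other non-equilibrium systems from steady states. Each of our linear programs is a recentered Dantzig selector (Candès and Tao, 2007). Our couplings use the graphical construction of Harris (1978).

## 2 ENR Formulation

### 2.1 SIS Model

Let $G$ be a simple undirected graph on a set $V$ of $n$ vertices, with adjacency matrix $a$ and degrees at most $\Delta$, where $\Delta\ge1$. A state is $x\in\{0,1\}^V$, with $x_u=1$ if $u$ is infected. We write $y_u=1-x_u$. An infected vertex recovers at rate $1$. A healthy vertex $u$ is infected at rate
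$$h_u(x)=\varepsilon+\beta\langle a_u,x\rangle,$$
where $a_u$ is row $u$ of $a$, $\beta>0$, and $\varepsilon\in[0,1]$ is the rate of external infection (Van Mieghem and Cator, 2012). The generator is
$$Lf(x)=\sum_u\big(y_uh_u(x)-x_u\big)\,\partial_uf(x),$$
where $\partial_uf(x)$ is the value of $f$ with $x_u=1$ minus its value with $x_u=0$. We write $X(t)$ for the process and $P_t=e^{tL}$.

The process can be built from independent Poisson *marks*:

- *Recovery marks* at $u$ have rate $1$ and make $u$ healthy.
- *Sparks* at $u$ have rate $\varepsilon$ and infect $u$.
- *Arrows* $w\to u$ have rate $\beta a_{wu}$ and infect $u$ if $w$ is infected.

We count an arrow $w\to u$ as a mark at $u$. Adding initial infections or deleting recovery marks can only enlarge the infected set. Throughout,
$$\Lambda=2+\beta\Delta,\qquad \kappa=1/50,\qquad \delta=\kappa/\Lambda .$$
The marks at any one vertex have total rate at most $\Lambda$.

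### 2.2 ENR Model

The learner knows $\beta,\varepsilon,\Delta$ and must output $G$ with failure probability at most $\gamma$. In the *trajectory setting* it sees $(X(t))_{0\le t\le T}$. In the *snapshot setting* it sees $N$ independent samples from a steady law $\nu$, and $\widehat{\mathbb E}$ denotes their empirical average.

If $\varepsilon>0$, then $\nu$ is the stationary law and we put $\theta=0$. If $\varepsilon=0$, the epidemic eventually dies out, and $\nu$ is a quasi-stationary law with mean extinction time $1/\theta$. In both cases,
$$\mathbb E_\nu[P_tf]=e^{-\theta t}\,\mathbb E_\nu f\qquad\text{whenever } f(\mathbf 0)=0. \tag{1}$$

Let $m>0$ be a known lower bound on $\min_u\mathbb E_\nu x_u$. For $\varepsilon>0$ we may take $m=\varepsilon/2$, because a vertex is infected whenever its latest spark follows its latest recovery mark. Put
$$\lambda=\frac{m\delta^2}{4},\qquad \eta=\frac{\beta\lambda}{32}=\Theta\Big(\frac{\beta m}{\Lambda^2}\Big).$$
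Note that $\eta\le\beta/\Lambda^2\le1$. Candidate matrices $z$ are symmetric with zero diagonal, and their $\ell_1$ and $\ell_2$ norms are taken over unordered pairs.

## 3 Properties of ENR

We first show that the steady state lacks the Markov property. We then give the identity and the inequality that we use in its place.

### 3.1 Non-Markovianity

Consider the path on three vertices with $\beta=\varepsilon=1$. The balance equations give the following unnormalized stationary weights.

| State | 000 | 100, 001 | 010 | 110, 011 | 101 | 111 |
|---|---|---|---|---|---|---|
| Weight | 61 | 62 | 59 | 117 | 70 | 226 |

Since $61\cdot70\ne62^2$, the endpoints are dependent given the middle vertex. Detailed balance also fails: the states 000 and 100 have different weights, although both transitions between them have rate $1$.

### 3.2 Strong Convexity

For a candidate $z$ and a pair $u\ne v$, define
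$$h^z_u(x)=\varepsilon+\beta\langle z_u,x\rangle,\qquad g^z_{uv}(x)=y_uh^z_u(x)\,x_v+y_vh^z_v(x)\,x_u-2x_ux_v .$$

**Lemma 3.1.** *We have $-\theta\le\mathbb E_\nu g^a_{uv}\le0$ for every pair. Moreover, with $b=z-a$,*
$$\sum_{u<v}b_{uv}\big(g^z_{uv}(x)-g^a_{uv}(x)\big)=\beta\sum_uy_u\langle b_u,x\rangle^2. \tag{2}$$

*Proof.* We have $g^a_{uv}=L(x_ux_v)$. Differentiating (1) at $t=0$ gives $\mathbb E_\nu g^a_{uv}=-\theta\,\mathbb E_\nu[x_ux_v]$. Since $b$ is symmetric, the left side of (2) equals $\beta\sum_uy_u\langle b_u,x\rangle\sum_vb_{uv}x_v$. ∎

A wrong graph must therefore violate some pair equation, provided that the right side of (2) has a large mean. The next theorem guarantees this.

**Theorem 3.2.** *For every vertex $u$ and every $b\in\mathbb R^{V\setminus\{u\}}$,*
$$Q_u(b):=\mathbb E_\nu\big[y_u\langle b,x\rangle^2\big]\ \ge\ \lambda\|b\|_2^2 .$$

The vector $b$ may be dense and have mixed signs, and $\nu$ may have long-range correlations. The proof avoids these correlations by using only the randomness of the last $2\delta$ units of time. A recovery at $w$ during that time changes $\langle b,x\rangle$ by about $b_w$. Its indirect effects are bounded by a matrix of small norm, so they cannot cancel the direct effects.

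## 4 Trajectory Approach

Divide time into blocks $(j\delta,(j+1)\delta]$. A block is a *trial* for the ordered pair $(u,v)$ if it starts with $v$ infected and $u$ healthy. In a trial, let $R$ indicate that $v$ recovers during the first half of the block. Let $O$ indicate that $u$ is infected at the end of the block. Whatever the state of the other vertices, $R=1$ has probability $r=1-e^{-\delta/2}$. Each trial is thus a randomized experiment on $v$.

**Algorithm 1: ENR-Pair**

1. Set $M=\lceil75\ln(2n^2/\gamma)/(r\beta^2\delta^2)\rceil$.
2. For each pair, choose an order $(u,v)$ with at least $M$ completed trials. If there is none, leave the pair undecided.
3. Declare $uv$ an edge if the average of $(r-R)O$ over the first $M$ trials exceeds $r\beta\delta/4$. Otherwise declare it a non-edge.

Let $\tau_v=\delta\,|\{j\ge0:(j+2)\delta\le T,\ X_v(j\delta)=1\}|$. This is the infected time of $v$, measured on the grid.

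**Theorem 4.1.** *For every initial state and every $\varepsilon\in[0,1]$, the following holds with probability at least $1-\gamma$. All decisions of ENR-Pair are correct, and it decides every pair containing a vertex $v$ with*
$$\tau_v\ge5M=O\big(\Lambda^3\beta^{-2}\ln(n/\gamma)\big).$$
*If $\varepsilon>0$, then time $T=O(\varepsilon^{-1}\Lambda^3\beta^{-2}\ln(n/\gamma))$ suffices to recover $G$ with probability at least $1-2\gamma$.*

The theorem needs neither stationarity nor mixing. The test for a pair reads only the records of its two vertices, so other vertices may be hidden. After reading the input, the algorithm takes $O(n^2\Lambda T)$ operations.

## 5 Snapshot Approach

ENR-Pair depends on seeing the order of events. We now give two algorithms that use only snapshots. The first has optimal sample size, and the second runs in polynomial time. Both assume $\theta\le\eta$. This is automatic when $\varepsilon>0$. When $\varepsilon=0$, it asks for a mean extinction time of order at least $\Lambda^2/(\beta m)$.

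### 5.1 ENR-LS Algorithm

The least-squares algorithm ENR-LS returns a graph of maximum degree at most $\Delta$ whose adjacency matrix $z$ minimizes
$$\widehat J(z)=\widehat{\mathbb E}\sum_u\Big(\tfrac12\,y_u\,h^z_u(x)^2-x_u\,h^z_u(x)\Big).$$
The derivative of $\widehat J$ with respect to the pair $uv$ is $\beta\,\widehat{\mathbb E}g^z_{uv}$.

**Theorem 5.1.** *If $\theta\le\eta$, then ENR-LS returns $G$ with probability at least $1-\gamma$ whenever*
$$N\ge\frac{\ln(4n^3/\gamma)}{\eta^2}=O\Big(\frac{\Lambda^4}{\beta^2m^2}\ln\frac n\gamma\Big).$$

**Computational Efficiency.** Identity (2) needs $z$ to be symmetric, so we cannot fit the rows separately. The convex relaxation is tractable, but strong convexity shows only that it gets most pairs right. The next algorithm removes the remaining errors.

### 5.2 ENR-LP Algorithm

Define the polytope
$$\mathcal Z=\Big\{z:\ 0\le z_{uv}\le1,\ \ \sum_vz_{uv}\le\Delta,\ \ \big|\widehat{\mathbb E}g^z_{uv}\big|\le2\eta\ \text{ for all }u\ne v\Big\}.$$

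**Algorithm 2: ENR-LP**

1. Set $a^{(0)}=0$.
2. For $j=1,\dots,\lceil2\log_2n\rceil$, let $z^{(j)}$ minimize $\|z-a^{(j-1)}\|_1$ over $\mathcal Z$. Round its entries to the nearest integers to obtain $a^{(j)}$.
3. Return the last rounded matrix.

**Theorem 5.2.** *If $\theta\le\eta$, then ENR-LP returns $G$ with probability at least $1-\gamma$ whenever*
$$N\ge\frac{34^2\Lambda\ln(4n^3/\gamma)}{\eta^2}=O\Big(\frac{\Lambda^5}{\beta^2m^2}\ln\frac n\gamma\Big).$$
*It solves $O(\log n)$ linear programs, each with $O(n^2)$ variables and constraints.*

The proof shows that every $z\in\mathcal Z$ satisfies $\|z-a\|_2^2\le\|z-a\|_1/16$. A feasible point near the previous graph therefore has few large errors, and rounding erases the small ones. All iterations use the same samples.

## 6 Lower Bounds

**Theorem 6.1.** *Fix $\varepsilon\in(0,1]$. There are $c>0$ and $n_0$, depending only on $\varepsilon$, such that the following holds for all $\beta\in(0,1]$, $\Delta\ge1$ and $n\ge\max\{n_0,2\Delta+2\}$. An algorithm that recovers every graph of maximum degree at most $\Delta$ with probability at least $2/3$ needs*
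$$N\ge c\,\Lambda^4\beta^{-2}\ln n$$
*snapshots in the snapshot setting. On a stationary trajectory it needs time*
$$T\ge c\,\Lambda^3\beta^{-2}\ln n .$$

The hard instances exchange the endpoints of two edges in a union of cliques, which preserves all degrees. We do not compute their stationary laws. Instead, we compare them with the reversible law of the cliques through its spectral gap. The gap is $\Omega(\Lambda)$, which accounts for the extra factor $\Lambda$ in the snapshot bound.

## 7 Extension to Competing Strains

Suppose that several mutually exclusive strains compete for healthy vertices. Strain $i$ spreads on its own unknown graph $G_i$ of maximum degree at most $\Delta$, with rates $\beta_i>0$ and $\varepsilon_i\in(0,1]$. Every infected vertex recovers at rate $1$, and a snapshot shows the strain at each vertex. Adding an infection can now remove others, but our snapshot upper bounds do not use monotonicity.

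**Theorem 7.1.** *Put $\Lambda=2+\sum_j(\varepsilon_j+\beta_j\Delta)$ and let $\nu$ be the stationary law. Fix a strain $i$. Let $x_u$ indicate that $u$ carries strain $i$, and let $y_u$ indicate that $u$ is healthy. Then Theorems 5.1 and 5.2 hold for recovering $G_i$, with $\beta=\beta_i$, $\varepsilon=\varepsilon_i$, $\theta=0$, and any positive $m\le\min_u\mathbb E_\nu x_u$. The choice $m=\varepsilon_i/\Lambda$ is always valid.*

## 8 Conclusion and Future Work

For a fixed positive rate of external infection and $\beta\le1$, we determined the observation time and the number of snapshots needed to reconstruct an SIS network. Both are polynomial in the degree and logarithmic in the network size.

Three questions remain. When $\beta\Delta$ is large, our polynomial-time snapshot bound exceeds the optimum by a factor $\Lambda$, and we do not know whether this loss is necessary. We have not determined the optimal dependence on $\varepsilon$ or $m$ as they tend to zero. Finally, the rounding step uses a known common infection rate, so unknown edge-dependent rates need a different argument.

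# Appendix

## A Proof of Theorem 3.2

Let $B=e^{\beta\delta a}-I$. This matrix is symmetric and nonnegative, and its row sums are at most $e^\kappa-1\le2\kappa$. Its operator norm is therefore at most $2\kappa$.

**Lemma A.1.** *Consider two copies of the process on $G$, or on a subgraph of $G$. Suppose they share all marks and initial values, except possibly the initial value and the recovery marks at $v$. For $w\ne v$ and $t\le\delta$, they disagree at $w$ at time $t$ with probability at most $B_{vw}$.*

*Proof.* The first disagreement at a vertex other than $v$ is created by an arrow from a vertex that already disagrees. Tracing back gives a self-avoiding path from $v$ to $w$ whose edges carry arrows at increasing times in $(0,\delta]$. For a fixed path with $k$ edges, the expected number of such arrow sequences is $(\beta\delta)^k/k!$. There are at most $(a^k)_{vw}$ such paths. Summing over $k$ proves the lemma. ∎

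Let $f(x)=\langle b,x\rangle$ and start the process from $\nu$. By (1),
$$Q_u(b)\ge\mathbb E\big[(1-X_u(2\delta))\,f(X(2\delta))^2\big].$$

Let $\mathcal H$ be the event that $u$ has a recovery mark in $(0,\delta]$ and has no spark or incoming arrow in $(0,2\delta]$. Then
$$\mathbb P(\mathcal H)\ge(1-e^{-\delta})e^{-2\kappa}\ge\delta/2 .$$
On $\mathcal H$, the vertex $u$ is healthy throughout $[\delta,2\delta]$. The event involves only marks at $u$. Conditionally on it, the other vertices evolve during $[\delta,2\delta]$ as the SIS process on $G-u$. Denote the semigroup of that process by $P'_t$.

Given $\mathcal H$, the process $P'_{2\delta-s}f(X(s))$ is a martingale on $[\delta,2\delta]$. Its final second moment is at least the expected sum of its squared jumps. Keeping only the jumps caused by recoveries gives
$$\mathbb E\big[f(X(2\delta))^2\mid\mathcal H\big]\ge\int_\delta^{2\delta}\sum_{w\ne u}\mathbb E\Big[X_w(s)\,\big(\partial_wP'_{2\delta-s}f(X(s))\big)^2\ \Big|\ \mathcal H\Big]ds. \tag{3}$$

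Fix $x$, $w$ and $t\le\delta$. Run copies $X^+$ and $X^-$ on $G-u$ with the same marks, starting from $x$ with $x_w=1$ and $x_w=0$ respectively. Then
$$\partial_wP'_tf(x)=\sum_vb_v\,\mathbb E[X^+_v(t)-X^-_v(t)].$$
With probability at least $1-\kappa$ there is no mark at $w$, so the coefficient of $b_w$ is at least $1-2\kappa$. By Lemma A.1, the coefficient of any other $b_v$ has absolute value at most $B_{wv}$.

Write $|b|$ for the entrywise absolute value, extended by zero at $u$. We have shown that
$$|\partial_wP'_tf(x)|\ge\rho_w:=\max\big\{0,\ (1-2\kappa)|b_w|-(B|b|)_w\big\}.$$
The vector $\rho$ does not depend on $x$ or $t$. Since $(1-2\kappa)|b|\le\rho+B|b|$ entrywise, we have $\|\rho\|_2\ge(1-4\kappa)\|b\|_2$.

Finally, $w$ is infected at time $s$ if it starts infected and has no recovery mark in $(0,2\delta]$. For $w\ne u$ this event is independent of $\mathcal H$, so $\mathbb E[X_w(s)\mid\mathcal H]\ge me^{-2\delta}$. Substituting into (3),
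$$Q_u(b)\ge\frac\delta2\cdot\delta\,me^{-2\delta}(1-4\kappa)^2\|b\|_2^2\ge\frac{m\delta^2}4\|b\|_2^2 .\qquad∎$$

## B Proof of Theorem 4.1

**Mean of one trial.** Condition on the history at the start of a trial for $(u,v)$. Since $v$ starts infected, $R=1$ exactly when $v$ has a recovery mark in the first half of the block. Thus $Z=(r-R)O$ satisfies $|Z|\le1$, $\mathbb EZ^2\le r$, and
$$\mathbb EZ=r(1-r)D,\qquad D=\mathbb E[O\mid R=0]-\mathbb E[O\mid R=1].$$
To couple the two conditional laws, sample all marks given $R=1$ and call the outcome $O^1$. Then delete the recovery marks at $v$ in the first half and call the new outcome $O^0$.

Suppose that $uv$ is not an edge. Lemma A.1 and the bound $(a^k)_{vu}\le\Delta^{k-1}$ give
$$|D|\le\sum_{k\ge2}\frac{(\beta\delta)^k\Delta^{k-1}}{k!}\le\kappa\beta\delta .$$
Hence $\mathbb EZ\le0.02\,r\beta\delta$.

Suppose that $uv$ is an edge. By monotonicity, $O^0\ge O^1$. Consider the event that there is at least one arrow $v\to u$ in the second half, and that $u$ and $v$ have no marks in the block other than such arrows and the first-half recovery marks at $v$. On this event $O^0=1$ and $O^1=0$. Therefore $D\ge e^{-2\kappa}(1-e^{-\beta\delta/2})$. Since $\beta\delta\le\kappa$ and $\delta\le\kappa/2$, we get $\mathbb EZ\ge0.45\,r\beta\delta$.

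**Correctness.** Center the first $M$ values of $Z$ by their conditional means, padding with zeros if there are fewer trials. The resulting martingale has increments bounded by $2$ and total conditional variance at most $Mr$. A wrong decision requires a one-sided deviation of at least $t=Mr\beta\delta/5$. By Freedman's inequality, this has probability at most
$$\exp\Big(-\frac{t^2}{2Mr+4t/3}\Big)\le\exp\Big(-\frac{Mr\beta^2\delta^2}{75}\Big)\le\frac\gamma{2n^2}.$$

**Number of trials.** Suppose $X_v(j\delta)=1$. Block $j+1$ is a trial if, during block $j$, the vertex $v$ has no recovery mark while $u$ has a recovery mark and no spark or incoming arrow. This has conditional probability at least $e^{-\kappa}(1-e^{-\delta})\ge\delta/2$.

Consider the first $K=\lceil4M/\delta\rceil$ such indices $j$, padding with successes if there are fewer. The number of successes stochastically dominates $\mathrm{Bin}(K,\delta/2)$. By the Chernoff bound, it is below $M$ with probability at most $e^{-M/4}\le\gamma/(2n^2)$. If $\tau_v\ge5M\ge\delta K$, then all $K$ indices exist and their trials finish by time $T$. A union bound over ordered pairs proves the first claim.

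Now let $\varepsilon>0$ and split $[0,T-1]$ into windows of length $3$. In each window, independently and with probability at least $e^{-3}\varepsilon/2$, the vertex $v$ has a spark in the first unit of time and no recovery mark. Each such window adds at least $1$ to $\tau_v$. For $T=CM/\varepsilon$ with a large absolute constant $C$, the Chernoff bound gives $\tau_v\ge5M$ for all $v$ with probability at least $1-\gamma$. ∎

## C Proof of Theorem 5.1

Put $\ell=\ln(4n^3/\gamma)/N$, so that $\ell\le\eta^2$. Let $z\ne a$ be the adjacency matrix of a graph with degrees at most $\Delta$. Write
$$b=z-a,\qquad s_u(x)=\langle b_u,x\rangle,\qquad k_u=\|b_u\|_1=\|b_u\|_2^2\le2\Delta,\qquad Q_u=Q_u(b_u).$$
Expanding the squares gives
$$\frac{\widehat J(z)-\widehat J(a)}\beta=\widehat{\mathbb E}\sum_u(\xi_u-x_us_u),\qquad \xi_u=y_us_u\,\frac{h_u+h^z_u}2 .$$
We have $\xi_u=\frac\beta2y_us_u^2+y_uh_us_u$ and $\sum_u(y_uh_u-x_u)s_u=\sum_{u<v}b_{uv}g^a_{uv}$. Lemma 3.1 then yields
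$$\mathbb E_\nu\sum_u(\xi_u-x_us_u)\ge\sum_u\Big(\frac\beta2Q_u-\frac\theta2k_u\Big). \tag{4}$$

Both $h_u$ and $h_u^z$ lie in $[0,\Lambda]$. Hence $|\xi_u|\le2\Lambda\Delta$ and $\mathbb E_\nu\xi_u^2\le\Lambda^2Q_u$. For a fixed nonzero row $b_u$, Bernstein's inequality shows that, except with probability $e^{-k_uN\ell}$,
$$(\mathbb E_\nu-\widehat{\mathbb E})\xi_u\le\sqrt{2\Lambda^2Q_uk_u\ell}+4\Lambda\Delta k_u\ell\le\frac\beta4Q_u+\frac{6\Lambda^2\ell}\beta k_u. \tag{5}$$
The last step uses the AM–GM inequality and $\Delta\le\Lambda/\beta$.

Given $a$, the row $b_u$ is determined by its support. So there are at most $n^k$ rows with $k_u=k$. Thus (5) holds for all vertices and all rows, except with probability at most
$$n\sum_{k\ge1}n^k\Big(\frac{\gamma}{4n^3}\Big)^k\le\frac\gamma2 .$$
By Hoeffding's inequality, $|(\mathbb E_\nu-\widehat{\mathbb E})x_ux_v|\le\sqrt\ell$ for all pairs, except with probability at most $\gamma/2$.

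On these events we combine (4), (5) and the bound $Q_u\ge\lambda k_u$ from Theorem 3.2:
$$\frac{\widehat J(z)-\widehat J(a)}\beta\ge\sum_uk_u\Big(\frac{\beta\lambda}4-\frac{6\Lambda^2\ell}\beta-\sqrt\ell-\frac\theta2\Big)\ge\sum_uk_u\Big(8-6-1-\frac12\Big)\eta>0 .$$
Here we used $\ell\le\eta^2\le\eta\beta/\Lambda^2$. So $a$ is the unique minimizer. ∎

## D Proof of Theorem 5.2

We first show that, with probability at least $1-\gamma$,
$$|(\widehat{\mathbb E}-\mathbb E_\nu)g^z_{uv}|\le\eta\qquad\text{for all pairs and all }z\in\mathcal Z\cup\{a\}. \tag{6}$$

**Concentration.** Put $\ell=\ln(4n^3/\gamma)/N$, so that $34\sqrt{\Lambda\ell}\le\eta\le1$. There are at most $2n^3$ indicators of the forms $x_ux_v$, $y_ux_v$ and $y_ux_vx_w$. By Bernstein's inequality, with probability at least $1-\gamma$, each of them has true mean $p$ and empirical mean $\hat p$ satisfying $|\hat p-p|\le\sqrt{2p\ell}+\ell$. If $\hat p<p$, then $\sqrt{2p\ell}\le\sqrt{2\hat p\ell}+(p-\hat p)/2+\ell$. In all cases, therefore,
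$$|\hat p-p|\le3\sqrt{\min\{p,\hat p\}\,\ell}+4\ell. \tag{7}$$

The function $\psi=y_uh^z_ux_v$ is a nonnegative combination of these indicators with total coefficient at most $\Lambda$. By (7) and Cauchy–Schwarz,
$$|(\widehat{\mathbb E}-\mathbb E_\nu)\psi|\le3\sqrt{\Lambda\ell\,\min\{\mathbb E_\nu\psi,\widehat{\mathbb E}\psi\}}+4\Lambda\ell .$$
Pointwise, $\psi\le g^z_{uv}+2$. For $z=a$, Lemma 3.1 gives $\mathbb E_\nu\psi\le2$. For $z\in\mathcal Z$, the constraints give $\widehat{\mathbb E}\psi\le2+2\eta\le4$. Adding the three terms of $g^z_{uv}$, we bound the left side of (6) by
$$2(6\sqrt{\Lambda\ell}+4\Lambda\ell)+2(3\sqrt\ell+4\ell)\le34\sqrt{\Lambda\ell}\le\eta .$$

**Contraction.** Assume (6). Lemma 3.1 gives $|\widehat{\mathbb E}g^a_{uv}|\le\theta+\eta\le2\eta$, so $a\in\mathcal Z$. For any $z\in\mathcal Z$ we have $|\mathbb E_\nu g^z_{uv}|\le3\eta$, and hence $|\mathbb E_\nu(g^z_{uv}-g^a_{uv})|\le4\eta$. Taking expectations in (2) and applying Theorem 3.2,
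$$2\beta\lambda\|z-a\|_2^2\le4\eta\|z-a\|_1,\qquad\text{that is,}\qquad\|z-a\|_2^2\le\frac{\|z-a\|_1}{16}.$$

Let $k_j=\|a^{(j)}-a\|_1$ be the number of wrong pairs after iteration $j$. Since $a$ is feasible, $\|z^{(j)}-a^{(j-1)}\|_1\le k_{j-1}$. Therefore $\|z^{(j)}-a\|_1\le2k_{j-1}$. Each wrongly rounded entry contributes at least $1/4$ to the squared error, so
$$k_j\le4\|z^{(j)}-a\|_2^2\le k_{j-1}/2 .$$
Since $k_0<n^2$, no wrong pair remains after $\lceil2\log_2n\rceil$ iterations. ∎

## E Proof of Theorem 6.1

In this section, $c$ and $C$ denote positive constants that depend only on $\varepsilon$.

Let $k=\Delta+1$. Let $G_0$ consist of $\lfloor n/k\rfloor\ge2$ disjoint cliques of size $k$, together with isolated vertices. A *switch* takes edges $uv$ and $u'v'$ from two different cliques and replaces them by $uu'$ and $vv'$. Switches produce at least $\binom{\lfloor n/k\rfloor}2\binom k2^2\ge n^2/64$ distinct graphs, all of maximum degree $\Delta$.

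Fix one switch. Components evolve independently, so only the two affected cliques contribute to any divergence. On their $2k$ vertices, let $L_0,\pi_0$ be the generator and stationary law before the switch, and let $L,\pi$ be those after it. We write $h_w$ for the infection rates before the switch and $\mathbb E_0$ for expectation under $\pi_0$.

Put $\omega_j=\varepsilon+\beta j$. On one clique, giving a state with $j$ infections the weight $\prod_{i<j}\omega_i$ satisfies detailed balance. So $\pi_0$ is reversible, with Dirichlet form
$$\mathcal E(f)=-\mathbb E_0[fL_0f]=\mathbb E_0\sum_wy_wh_w(\partial_wf)^2 .$$

**Lemma E.1.** *The spectral gap $\sigma$ of $L_0$ is at least $c\Lambda$.*

*Proof.* Suppose that any two initial states can be coupled to agree at time $t$ except with probability $O(e^{-\rho t})$, where the implied constant does not depend on $t$. Applying the coupling to an eigenfunction gives $\sigma\ge\rho$. By monotonicity, it suffices to run one clique from the all-infected and all-healthy states with the same marks. Call these copies $X^+\ge X^-$. We give two bounds.

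If the copies disagree at $w$ at time $t$, then some space-time path from time $0$ to $(w,t)$ follows arrows and avoids recovery marks. Moreover, no such path meets a spark. Given the arrows and recovery marks, fix one such path. It avoids sparks with probability $e^{-\varepsilon t}$. Hence $\sigma\ge\varepsilon$.

Next, the number of infections is a birth–death chain with birth rate $(k-j)\omega_j$ and death rate $j$. Let $\mathcal A$ be its generator, and choose $F$ with $F(j+1)-F(j)=1/(\omega_j\omega_{j+1})$. For $0\le j\le\Delta$, direct substitution gives
$$-\frac{\mathcal AF(j+1)-\mathcal AF(j)}{F(j+1)-F(j)}=\omega_j+(\Delta-j)\frac{\beta\omega_j}{\omega_{j+2}}+1-\frac{2\beta j}{\omega_{j-1}},$$
where the last term is zero for $j=0$. Since $\beta,\varepsilon\le1$, we have $\omega_j\ge\beta j$, $\omega_j/\omega_{j+2}\ge\varepsilon/3$, and $\omega_{j-1}\ge\varepsilon\beta j$ for $j\ge1$. The right side is therefore at least $\rho=\varepsilon\beta\Delta/3-2/\varepsilon$.

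It follows that $\mathbb E[F(|X^+(t)|)-F(|X^-(t)|)]=O(e^{-\rho t})$, where $|X|$ counts infections. The difference is bounded away from zero whenever the copies disagree. Thus $\sigma\ge\max\{\varepsilon,\rho\}\ge c\Lambda$. ∎

Let $S=\{u,v,u',v'\}$. The switch changes the rate at $w\in S$ by $\beta s_w$, where $s_u=x_{u'}-x_v$ and the other three functions are analogous. Define
$$U=\beta^2\sum_{w\in S}\frac{y_ws_w^2}{h_w},\qquad\text{so that}\qquad 0\le U\le\frac{4\beta^2}\varepsilon .$$

**Lemma E.2.** *We have $\mathbb E_0U\le C\beta^2/\Lambda^3$.*

*Proof.* Let $J$ count the infections in the clique of $u$, excluding $u$ and $v$. Comparing the latest spark and recovery mark at each vertex shows that $J$ stochastically dominates $\mathrm{Bin}(\Delta-1,\varepsilon/2)$. By the Chernoff bound, $\omega_J\ge\varepsilon\Lambda/4$ except with probability $e^{-\varepsilon(\Delta-1)/16}$. We always have $\omega_J\ge\varepsilon$, and $\Lambda\le\Delta+2$. Hence $\mathbb E_0\omega_J^{-i}\le C\Lambda^{-i}$ for $i=1,2,3$.

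Detailed balance and the symmetry between the two cliques give
$$\mathbb E_0\frac{y_uy_v}{h_u}\le\mathbb E_0\omega_J^{-3},\qquad\mathbb E_0\frac{y_u}{h_u}\le\mathbb E_0\omega_J^{-2},\qquad\mathbb E_0y_{u'}\le\mathbb E_0\omega_J^{-1}.$$
Since $s_u^2\le y_v+y_{u'}$ and the cliques are independent, $\mathbb E_0[y_us_u^2/h_u]\le C/\Lambda^3$. The other three terms are equal to this one. ∎

**Lemma E.3.** *We have $\mathrm{KL}(\pi\|\pi_0)\le C\beta^2/\Lambda^4$ and $\mathbb E_\pi U\le C\beta^2/\Lambda^3$.*

*Proof.* First suppose that $16\beta^2>\varepsilon\sigma$. Lemma E.1 and $\beta\le1$ then force $\Lambda\le C$ and $\beta\ge c$, so $\Delta\le C$. In this case $\min_x\pi_0(x)\ge c$, $U\le C$ and $\beta^2/\Lambda^4\ge c$. Both claims follow.

Now suppose that $16\beta^2\le\varepsilon\sigma$, and let $f=\pi/\pi_0$. Stationarity of $\pi$ gives
$$0=\mathbb E_0[fLf]=-\mathcal E(f)+\beta\,\mathbb E_0\Big[f\sum_{w\in S}y_ws_w\,\partial_wf\Big].$$
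By Cauchy–Schwarz, the last term is at most $\sqrt{\mathcal E(f)\,\mathbb E_0[f^2U]}$. Together with the Poincaré inequality, this gives
$$\sigma\,\mathbb E_0(f-1)^2\le\mathcal E(f)\le\mathbb E_0[f^2U].$$
Since $f^2\le2+2(f-1)^2$,
$$\mathbb E_0[f^2U]\le2\mathbb E_0U+\frac{8\beta^2}\varepsilon\mathbb E_0(f-1)^2\le2\mathbb E_0U+\tfrac12\mathbb E_0[f^2U].$$
Thus $\mathbb E_0[f^2U]\le4\mathbb E_0U$. We conclude that
$$\mathrm{KL}(\pi\|\pi_0)\le\mathbb E_0(f-1)^2\le\frac{4\mathbb E_0U}\sigma,\qquad\mathbb E_\pi U=\mathbb E_0[fU]\le2\mathbb E_0U,$$
where the last step is again Cauchy–Schwarz. Lemmas E.1 and E.2 finish the proof. ∎

For $N$ snapshots, the divergence from a switched graph to $G_0$ is at most $CN\beta^2/\Lambda^4$.

For a stationary trajectory, write $h'_w=h_w+\beta s_w$. The likelihood formula for jump processes gives the divergence
$$\mathrm{KL}(\pi\|\pi_0)+T\,\mathbb E_\pi\sum_{w\in S}y_w\Big(h'_w\ln\frac{h'_w}{h_w}-h'_w+h_w\Big).$$
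Using $\ln t\le t-1$, this is at most $\mathrm{KL}(\pi\|\pi_0)+T\,\mathbb E_\pi U\le C+CT\beta^2/\Lambda^3$.

Choose a switched graph uniformly at random. Its mutual information with the data is at most the largest divergence to $G_0$. By Fano's inequality, success probability $2/3$ requires mutual information at least $\frac23\ln(n^2/64)-\ln2$. For $n\ge n_0$, this gives both lower bounds. ∎

## F Proof of Theorem 7.1

Give each strain its own sparks and arrows, which act only on healthy vertices. The marks at a vertex still have total rate at most $\Lambda$.

The indicator $x_u$ changes from $0$ to $1$ at rate $y_uh_u$ and from $1$ to $0$ at rate $1$. Hence $L(x_ux_v)=g^a_{uv}$, where $a$ is the adjacency matrix of $G_i$. So Lemma 3.1 holds.

A new disagreement between coupled copies still needs an arrow from a disagreeing vertex. Lemma A.1 therefore holds with $B=\exp(\delta\sum_j\beta_jA_j)-I$, where $A_j$ is the adjacency matrix of $G_j$. This matrix is symmetric with row sums at most $2\kappa$.

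In the proof of Theorem 3.2, let $\mathcal H$ exclude sparks and arrows of every strain. In (3), keep only recoveries from strain $i$, so that $\partial_w$ compares strain $i$ at $w$ with a healthy $w$. A vertex leaves strain $i$ only through a recovery mark, so every remaining step is unchanged.

Appendices C and D use only Lemma 3.1, Theorem 3.2, the bounds $h_u^z\le\Lambda$ and $\beta\Delta\le\Lambda$, and the fact that $x_u$ and $y_u$ are indicators. They therefore apply as written.

Finally, stationarity at $u$ gives $1-\mathbb E_\nu y_u\le(\Lambda-1)\mathbb E_\nu y_u$, so $\mathbb E_\nu y_u\ge1/\Lambda$. It also gives $\mathbb E_\nu x_u=\mathbb E_\nu[y_uh_u]\ge\varepsilon_i\,\mathbb E_\nu y_u\ge\varepsilon_i/\Lambda$. ∎
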